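# Forging Game Player Fingerprints: The Number of Probe States Needed to Exclude Every Impostor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $k$-state fingerprint of a game player records its move statistics against every probabilistic transducer with $k$ states. The question is posed of how large $k$ must be before no other player, of any complexity, has the same fingerprint. It is treated for simultaneous games with at least two moves per side and length distributions that are positive on every round. For deterministic $j$-state players the worst case is determined up to an additive constant: $j+2$ probe states always suffice, while for every $j\ge5$ an explicit player has a deterministic finite state impostor that deceives all probes with $j-4$ states. A probabilistic finite state player is identified by some finite $k$ if and only if it randomizes after only polynomially many histories of each length. The lower bound rests on a local-to-global principle for matrix identities with nonnegative coefficients. This yields identities of $k\times k$ matrices whose signs are computed by an automaton with only $k+2$ states.**

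## I. Introduction

STRATEGIES for iterated games are often produced by evolution or learning, and must then be recognized from their behavior. Fingerprinting does this by playing the unknown agent against a parametrized family of opponents, called probes, and recording the outcome as a function of the parameters. The method was developed for Prisoner's Dilemma by Ashlock and Kim [1]. Tsang [2] extended it to arbitrary games, taking as probes all probabilistic finite state transducers with a given number $k$ of states.

Distinct players can share a fingerprint. In [2] such coincidences are studied for $k=1$, and the difficulty of treating larger $k$ is pointed out. We ask a different question, about one player at a time. If an unknown agent has exactly the fingerprint of a known player $P$, how many states must the probe have for this to prove that the agent is $P$? Nothing is assumed about the agent, which may be far larger than $P$ and designed to deceive. Hidden behavior is a natural concern here, since evolved players are known to develop handshakes [3].

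An obvious method is for the probe to carry a copy of $P$ and watch for a wrong move. One might expect to do much better, because a fingerprint holds the exact outcomes of infinitely many experiments and these can be combined freely. Often one can. We will see that two probe states identify Majority, which is not even finite state, and that $m+2$ states identify every deterministic lookup table of depth $m$.

This paper shows that in the worst case the obvious method is optimal up to five states. For simultaneous games and everywhere positive length distributions, the largest number of probe states required by a deterministic $j$-state player lies between $j-3$ and $j+2$. The probabilistic finite state players that can be identified at all are also characterized. The impostors constructed match the genuine player's statistics in every single round, so no choice of length distribution or payoff matrix exposes them.

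The lower bound is the main difficulty. An impostor amounts to a polynomial identity of $k\times k$ matrices whose signs the genuine player computes. In the Amitsur–Levitzki identity [4] the sign is the parity of a permutation of $2k$ symbols, and the natural automaton for it has exponentially many states. We obtain identities whose signs need only $k+2$ states. The proof uses a theorem of Einsiedler and Tuncel [5], stated where it is needed, and standard facts on Gröbner fans [6] and complex varieties [7], [8].

Section II fixes the model, Section III proves the lemmas, and Section IV proves the main results. Examples and a comparison with earlier work are in Section V, and Section VI lists what remains open.

## II. Preliminary Definitions

*Notation:* Write $\mathbb Z_N=\{0,\dots,N-1\}$, and $\Delta(S)$ for the distributions on a finite set $S$. Maps are composed from left to right. The player has the finite moveset $\Gamma_1$ and its opponent the finite moveset $\Gamma_2$, with $G_i=|\Gamma_i|\ge2$. Two distinct moves in each set are called C and D. Moves are simultaneous and are observed after each round. A *history* is a word $h=(a_1,b_1)\cdots(a_n,b_n)$, possibly empty, over $\Sigma=\Gamma_1\times\Gamma_2$.

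*Definition 1:* A *player* $P$ assigns to every history a distribution for its next move. Its *specification* $\rho_P(h)$ is the product of the probabilities it gives to its own moves along $h$. Players with the same specification are identified. Write $\rho_P(h;a)$ for $\rho_P(h(a,b))$, which does not depend on $b$, so that

$$\sum_{a\in\Gamma_1}\rho_P(h;a)=\rho_P(h).$$

A history $h$ is *mixed* if $\rho_P(h;a)>0$ for at least two moves $a$. A pair $(h,a)$ is a *violation* of $P$ if $\rho_P(h)>0$ and $\rho_P(h;a)=0$.

*Definition 2:* A *probabilistic finite state transducer* (PFT) has a finite state set $Q$, an initial distribution in $\Delta(Q\times\Gamma_1)$, and a transition function $\delta:Q\times\Gamma_2\to\Delta(Q\times\Gamma_1)$. Its first state and move $(q_1,a_1)$ are drawn from the initial distribution, and $(q_{n+1},a_{n+1})$ is drawn from $\delta(q_n,b_n)$. It is *deterministic* (a DFT) if all these distributions are point masses. A *probe* is a PFT with the roles of $\Gamma_1$ and $\Gamma_2$ exchanged.

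*Definition 3 ([2]):* Fix a length distribution $\mu$ with $\mu(n)>0$ for all $n\ge1$ and $\sum_n\mu(n)=1$. The *$k$-state fingerprint* of $P$ is the function on $k$-state probes $O$ given by

$$\mathcal F^k_P(O)_{ab}=\sum_{n=1}^\infty\mu(n)\Pr\big((a_n,b_n)=(a,b)\text{ when }P\text{ plays }O\big).$$

*Definition 4:* A *$k$-forgery* of $P$ is a player $P'\ne P$ with $\mathcal F^k_{P'}\equiv\mathcal F^k_P$. It is *perfect* if, for every $k$-state probe and every $n$, the pair $(a_n,b_n)$ has the same distribution under $P'$ as under $P$. The *probe number* $\kappa(P)$ is the least $k\ge1$ for which $P$ has no $k$-forgery, or $\infty$ if there is no such $k$.

A probe may leave states unused, so a $k$-forgery is also a forgery for all smaller $k$. None of our bounds on $\kappa$ depends on $\mu$.

## III. Definitions and Lemmas

We start with two lemmas for excluding forgeries.

*Lemma 1:* Suppose $\rho_{P'}(h;a)=\rho_P(h;a)$ whenever $(h,a)$ is a violation of $P$ or $h$ is mixed for $P$. Then $P'=P$.

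*Proof:* Assume inductively that $\rho_{P'}(h)=\rho_P(h)$. We show that $\rho_{P'}(h;a)=\rho_P(h;a)$ for all $a$. If $\rho_P(h)=0$, both sides vanish. If $h$ is mixed, this is the hypothesis. Otherwise all moves but one are violations, and both players give the whole of $\rho_P(h)$ to the remaining move. ■

*Definition 5:* A *test* is a probe with two further options, available initially and on every transition: instead of choosing a state and a move, it may halt and *accept*, or halt and *reject*. Denote by $\theta(h)$ the probability that, given the player's moves in $h$, the test makes its own moves in $h$ and accepts immediately afterwards.

*Lemma 2:* If $\mathcal F^{s+1}_{P'}\equiv\mathcal F^{s+1}_P$, then for every $s$-state test and every $a\in\Gamma_1$,

$$\sum_h\mu(|h|+1)\,\theta(h)\,\rho_{P'}(h;a)=\sum_h\mu(|h|+1)\,\theta(h)\,\rho_P(h;a).\tag{1}$$

In particular, if $\rho_P(h;a)=0$ for all $h$ with $\theta(h)>0$, then the same holds for $P'$.

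*Proof:* Add to the test a sink state that plays D forever. Let $O$ be the probe that plays D and enters the sink whenever the test halts. Let $O'$ be the same, except that it plays C on the one move at which the test accepts.

The games against $O$ and $O'$ can be coupled to agree until the test halts. In that round the player's moves still agree, since moves are simultaneous. In later rounds neither probe plays C. Hence $\mathcal F^{s+1}_P(O')_{a\mathrm C}-\mathcal F^{s+1}_P(O)_{a\mathrm C}$ is the right side of (1), and likewise for $P'$. The last assertion holds because all terms are nonnegative and $\mu$ is positive. ■

Next comes a way of building forgeries. For a PFT $P$, let $\pi(h;q,a)$ be the probability that, given the opponent's moves in $h$, it makes its own moves in $h$ and then enters state $q$ playing $a$. For a $k$-state probe, collect the corresponding probabilities into a row vector $\omega(h;b)$ indexed by its states. If $|h|=n\ge1$, then

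$$\omega(h;b)=\iota_{b_1}M_{a_1b_2}\cdots M_{a_{n-1}b_n}M_{a_nb}.\tag{2}$$

Here $\iota_b$ holds the initial probabilities with move $b$, and the $k\times k$ matrix $M_{ab}$ holds the transition probabilities with input $a$ and output $b$.

*Lemma 3:* Let $P$ be a PFT, $n\ge1$ and $(q,a)\ne(q',a')$. Suppose $c:\Sigma^n\to\mathbb R$ satisfies

$$-\pi(h;q',a')\le c(h)\le\pi(h;q,a)\quad\text{for all }h,$$

and $\sum_h c(h)\,\omega(h;b)=0$ for every $b$ and every $k$-state probe. Obtain $\pi'(h;\cdot)$ from $\pi(h;\cdot)$ by moving mass $c(h)$ from $(q,a)$ to $(q',a')$.

Let $P'$ be the PFT that plays as $P$ for $n$ rounds while recording the history $h$, draws its next state and move from $\pi'(h;\cdot)/\rho_P(h)$, and then continues as $P$. If $P'\ne P$, then $P'$ is a perfect $k$-forgery of $P$.

*Proof:* The bounds on $c$ make $\pi'(h;\cdot)$ nonnegative, and its total is $\rho_P(h)$, so $P'$ is well defined. The first $n$ rounds are unchanged. In round $n+1$, the joint distribution of both states and both moves is given by $\sum_h\pi(h;\cdot)\,\omega(h;\cdot)$. By hypothesis this is unchanged when $\pi'$ replaces $\pi$. From then on the states and moves follow the same Markov chain for $P'$ as for $P$. ■

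Linear relations among the vectors (2) are plentiful. The obstacle is that for deterministic $P$ the bounds on $c$ prescribe the sign of every coefficient. The next three lemmas produce relations with prescribed signs.

For $\eta\in\mathbb R^m$ and a polynomial $f$ in $z_1,\dots,z_m$, let $\operatorname{in}_\eta f$ be the sum of the terms of $f$ whose exponent $\alpha$ has the greatest weight $\eta\cdot\alpha$. The theorem of Einsiedler and Tuncel [5] (also stated in [9, Prop. 2.3]) is as follows.

> An ideal $I\subseteq\mathbb R[z_1,\dots,z_m]$ contains a nonzero polynomial with nonnegative coefficients if and only if, for every $\eta\in\mathbb R^m$, the polynomials $\operatorname{in}_\eta f$ with $f\in I$ have no common zero in $(0,\infty)^m$.

We combine it with a standard degeneration argument, in the manner of [9].

*Lemma 4:* Let $\Phi:\mathbb C^d\to\mathbb C^m$ be a polynomial map with real coefficients. Suppose its image is closed under scalar multiplication and is disjoint from

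$$\Omega=\{z\in\mathbb C^m\mid \operatorname{Re}z_i>0\text{ for all }i\}.$$

Then $f\circ\Phi=0$ for some nonzero polynomial $f$ with nonnegative coefficients.

*Proof:* Let $I$ be the ideal of real polynomials vanishing on the image, which is homogeneous. If the conclusion fails, there are $\eta$ and $z^*\in(0,\infty)^m$ with $(\operatorname{in}_\eta f)(z^*)=0$ for all $f\in I$. The Gröbner fan of $I$ is complete and rational [6], so we may take $\eta\in\mathbb Z^m$. Write $t^\eta z=(t^{\eta_1}z_1,\dots,t^{\eta_m}z_m)$, and put

$$Y=\{(t,t^\eta\Phi(\xi))\mid t\in\mathbb C\setminus\{0\},\ \xi\in\mathbb C^d\}.$$

The Zariski closure $Z$ of $Y$ is irreducible. Since $Y$ is constructible, $Z$ is also its Euclidean closure [7].

We claim that $(0,z^*)\in Z$. Let the polynomial $J(t,z)$ vanish on $Y$. As $\Phi$ is real, we may assume that $J$ is real. Expand $J(t,t^\eta z)=\sum_l t^lf_l(z)$, so that every $f_l$ lies in $I$. A term $t^rz^\alpha$ of $J$ contributes to $f_l$ for $l=r+\eta\cdot\alpha$. Thus all terms of $f_l$ have weight at most $l$, and those of weight $l$ are exactly the terms of weight $l$ in $J(0,z)$. Their sum is either zero or $\operatorname{in}_\eta f_l$. Hence $J(0,z^*)=0$, proving the claim.

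The coordinate $t$ is a nonconstant holomorphic function on the irreducible variety $Z$, and therefore an open map [8]. So the neighborhood $Z\cap(\mathbb C\times\Omega)$ of $(0,z^*)$ contains a point $(t,z)$ with $t$ real and positive. Then $t^{-\eta}z$ lies in $\Omega$ and is a limit of values of $\Phi$. This is a contradiction, because $\Omega$ is open. ■

The next lemma converts a relation among numbers into one among matrices. For $\alpha\in\mathbb N^m$, let $[X]^\alpha$ be the sum of all formally distinct products in which each $X_i$ occurs exactly $\alpha_i$ times.

*Lemma 5:* Let $X_1,\dots,X_m$ be complex $k\times k$ matrices, and let $f$ be a polynomial with $f(v^*X_1v,\dots,v^*X_mv)=0$ for all $v\in\mathbb C^k$. Write $f^k=\sum_\alpha\gamma_\alpha z^\alpha$. Then

$$\sum_\alpha\alpha!\,\gamma_\alpha\,[X]^\alpha=0.$$

*Proof:* Put $X(t)=\sum_i t_iX_i$, and let $v$ be a standard complex Gaussian vector. For $t$ near zero the Gaussian integral gives

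$$\Psi(t):=\frac1{\det(I-X(t))}=\mathbb E\exp\big(v^*X(t)v\big).$$

Differentiating under the expectation shows that $f(\partial_t)\Psi=0$.

By Cramer's rule, each entry of $(I-X(t))^{-1}$ has the form $p\Psi$, where $p$ is a polynomial of degree at most $k-1$. Leibniz's rule gives

$$f^k(\partial_t)(p\Psi)=\sum_{|\beta|\le k-1}\frac{\partial_t^\beta p}{\beta!}\;\big(\partial_z^\beta f^k\big)(\partial_t)\,\Psi.$$

Every derivative of $f^k$ of order less than $k$ is divisible by $f$, so every summand vanishes. Thus $f^k(\partial_t)$ annihilates

$$(I-X(t))^{-1}=\sum_\alpha t^\alpha[X]^\alpha.$$

Evaluating at $t=0$ gives the result. ■

Together these give the local-to-global principle. For a finite alphabet $\Gamma$, a *$k$-assignment* is a family $A=(A_b)_{b\in\Gamma}$ of complex $k\times k$ matrices. Put $A(b_1\cdots b_n)=A_{b_1}\cdots A_{b_n}$, and extend linearly to combinations of words.

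*Lemma 6:* Let $X_1,\dots,X_m$ be real linear combinations of words. Suppose that for every $k$-assignment $A$, the zero matrix lies in the convex hull of $A(X_1),\dots,A(X_m)$. Then there is one nonzero noncommutative polynomial $H$ with nonnegative coefficients such that

$$H\big(A(X_1),\dots,A(X_m)\big)=0\quad\text{for every }k\text{-assignment }A.$$

*Proof:* For $u,v\in\mathbb C^k$ let $\Phi(A,u,v)=\big(u^TA(X_i)v\big)_{i=1}^m$. This is a real polynomial map, and it is linear in $u$. Each of its values has a vanishing convex combination of coordinates, and so lies outside $\Omega$. Take $f$ from Lemma 4. Setting $u=\bar v$ shows that Lemma 5 applies for every $A$. The coefficients $\alpha!\,\gamma_\alpha$ are nonnegative, not all zero, and independent of $A$. ■

It remains to find a situation where the hypothesis holds.

*Definition 6:* A *full action* on $\mathbb Z_N$ consists of a submonoid $\mathcal W\subseteq\Gamma^*$ and a homomorphism from $\mathcal W$ onto the monoid of all maps $\mathbb Z_N\to\mathbb Z_N$. A word $w\in\mathcal W$ is *even*, with $\chi(w)=1$, if its map fixes both $0$ and $1$. It is *odd*, with $\chi(w)=-1$, if its map exchanges them. Words of either kind are *signed*.

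A product of signed words is signed, and $\chi$ is multiplicative.

*Lemma 7:* Given a full action on $\mathbb Z_N$ and $1\le k\le N-2$, there is a finite set $W$ of signed words such that, for every $k$-assignment $A$, zero lies in the convex hull of $\{\chi(w)A(w)\mid w\in W\}$.

*Proof:* Fix a word $w_\varphi\in\mathcal W$ inducing each map $\varphi$. A *mixture of type $\varphi$* is a nonzero formal combination, with nonnegative coefficients, of words inducing $\varphi$. Types compose when mixtures are multiplied.

Let $\sigma_i(x)=\min(x,i)$. For $1\le i\le N-1$, let $\tau_i$ be $\sigma_i$ followed by the exchange of $i-1$ and $i$. Then

$$\sigma_i\tau_i=\tau_i,\qquad\tau_i\sigma_{i-1}=\sigma_{i-1}.$$

Given $A$, we attempt to construct mixtures $E_i$ of type $\sigma_i$ for $i=N-1,\dots,0$, with strictly decreasing ranks. Let $E_{N-1}$ be the empty word. Given $E_i$ with $i\ge1$, put $T=E_iw_{\tau_i}$, which has type $\tau_i$. If $A(T)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$, put

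$$E_{i-1}=T\,\big(T^2-2(\operatorname{Re}\lambda)T+|\lambda|^2\big)\,w_{\sigma_{i-1}}.$$

This is a mixture of type $\sigma_{i-1}$. The matrix $A(T)(A(T)-\lambda)(A(T)-\bar\lambda)$ annihilates both the kernel of $A(T)$ and an eigenvector for $\lambda\ne0$. Therefore

$$\operatorname{rank}A(E_{i-1})<\operatorname{rank}A(T)\le\operatorname{rank}A(E_i).$$

The rank starts at $k$ and cannot fall $N-1$ times. So at some stage $i\ge1$, the eigenvalues $\lambda_1,\dots,\lambda_k$ of $A(T)$ all have nonnegative real part. The monic polynomial

$$p(t)=\prod_{l=1}^k(t+\lambda_l)(t+\bar\lambda_l)=\sum_rp_rt^r$$

then has nonnegative coefficients, and $p(-A(T))=0$ by the Cayley–Hamilton theorem.

Among the words $w_\varphi$, choose $x$ sending $(0,1)$ to $(i-1,i)$, and $y$ sending $(i-1,i)$ to $(0,1)$. Every word occurring in $xT^ry$ has sign $(-1)^r$. Hence

$$\sum_rp_r(-1)^rA(xT^ry)=0$$

is a nontrivial nonnegative relation among matrices $\chi(w)A(w)$. The lengths of the words involved are bounded in terms of $N$ and the words $w_\varphi$, independently of $A$. Let $W$ consist of all signed words within that bound. ■

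## IV. Theoretical Properties

We first account for the cost of carrying a copy of the player.

*Theorem 8:* If $P$ is a DFT with $j$ states, then $\kappa(P)\le j+2$.

*Proof:* Let $P'$ have the same $(j+2)$-state fingerprint as $P$. Lemma 2, applied to the test that accepts at once, shows that $P'$ makes the same first move.

Fix $a\in\Gamma_1$, and consider the following test with states $Q\cup\{*\}$, which ignores its input. It begins round $n$ knowing the state $q_n$ of $P$. It plays a uniformly random $b_n$ and computes $(q_{n+1},a_{n+1})=\delta(q_n,b_n)$. It then enters $q_{n+1}$, except that when $a_{n+1}\ne a$ it enters $*$ instead with probability $1/2$. From $*$ it accepts.

Thus $\theta(h)>0$ exactly when $h$ is nonempty and the reply of $P$ to the opponent's moves in $h$ is not $a$. By Lemma 2, $\rho_{P'}(h;a)=0$ for all such $h$. So $P'$ commits no violation. Since $P$ has no mixed histories, Lemma 1 gives $P'=P$. ■

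The algebraic form of the lower bound is the following.

*Theorem 9:* Given a full action on $\mathbb Z_N$ and $1\le k\le N-2$, there is a nonempty set $U$ of signed words, all of the same length, such that

$$\sum_{w\in U}\chi(w)A(w)=0\quad\text{for every }k\text{-assignment }A.$$

*Proof:* Apply Lemma 6 to the elements $\chi(w)w$, with $w$ in the set $W$ of Lemma 7, and expand $H$. Since $\chi$ is multiplicative, all contributions to a given word have the same sign and none cancel. We obtain an identity

$$\sum_wc_w\chi(w)A(w)=0$$

with $c_w\ge0$, not all zero. Scaling $A$ shows that the words of each length form an identity by themselves, so we may keep a single length. Being an identity is a finite system of linear equations in the $c_w$ with integer coefficients. We may therefore take the $c_w$ to be nonnegative integers. List the words with these multiplicities as $w_1,\dots,w_L$.

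To remove repetitions we attach prefixes. Let $x$ and $y$ induce the transpositions $(0\ 1)$ and $(1\ 2)$. Then $xy\ne yx$, so $(xy)^3$ and $(yx)^3$ are distinct words of equal length inducing the identity map. Taking products of them, we find $2k$ distinct words of equal length inducing the identity map.

Let $S_0$ and $S_1$ be the sets of concatenations of these $2k$ words in even and in odd order. The Amitsur–Levitzki theorem [4] states that the alternating sum of the products of $2k$ matrices of size $k$, over all orders, is zero. Hence $\sum_{w\in S_0}A(w)=\sum_{w\in S_1}A(w)$.

The $2^L$ sets $S_{\epsilon_1}\cdots S_{\epsilon_L}$ are therefore pairwise disjoint and have equal sums under every $A$. Choose $L$ of them, $S^{(1)},\dots,S^{(L)}$, and take $U=\bigcup_lS^{(l)}w_l$. ■

The bound $N-2$ is exact. Let the letters themselves act on $\mathbb Z_N$ and generate all maps. They then act on the $(N-1)$-dimensional space of row vectors with coordinate sum zero. A signed word $w$ multiplies $(1,-1,0,\dots,0)$ by $\chi(w)$, so the sum in Theorem 9 multiplies it by $|U|\ne0$.

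*Definition 7:* Let $R$ be a set of states of a DFT. An input word is *silent* if, from every state of $R$, it leads back into $R$ and produces only the output C. The set $R$ is *free* if every map $R\to R$ is induced by a silent word.

*Theorem 10:* Let $P$ be a DFT that starts by playing C in a state of a free set $R$ of size $N\ge3$. Suppose two states of $R$ produce different outputs on some input word. Then $P$ has a perfect $(N-2)$-forgery that is a DFT.

*Proof:* Identify $R$ with $\mathbb Z_N$ so that the two states are $0$ and $1$. The silent words form a full action. Take $U$ from Theorem 9 with $k=N-2$, and a silent word $x$ inducing the constant map $0$. Note that $x$ is nonempty.

For $w\in U$, let $h_w$ be the history in which the opponent plays $xw$ and the player always plays C. After $h_w$, the machine $P$ plays C, entering state $0$ if $w$ is even and state $1$ if $w$ is odd. Put $c(h_w)=\chi(w)$, and $c=0$ elsewhere. This satisfies the bounds of Lemma 3 for the pairs $(0,\mathrm C)$ and $(1,\mathrm C)$.

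Given a $k$-state probe, let $A_b=M_{\mathrm Cb}$. By (2) we have $\omega(h_w;b)=uA(w)A_b$ for a row vector $u$ independent of $w$. Hence $\sum_hc(h)\,\omega(h;b)=0$.

The player $P'$ of Lemma 3 is deterministic: after any $h_w$ it exchanges the states $0$ and $1$. These states behave differently, so $P'\ne P$. ■

We can now prove the main result.

*Theorem 11:* For every $j\ge5$,

$$j-3\ \le\ \max\{\kappa(P)\mid P\text{ is a DFT with }j\text{ states}\}\ \le\ j+2.$$

The lower bound is witnessed by a $j$-state DFT with a perfect $(j-4)$-forgery that is itself a DFT. If $G_2\ge4$, the lower bound improves to $j-1$.

*Proof:* The upper bound is Theorem 8. For the lower bound, put $N=j-2$ and take the states $\mathbb Z_N\cup\{g,g'\}$ with these transitions:

| State | $0$ | $1$ | $2\le i<N$ | $g$ | $g'$ |
|---|---|---|---|---|---|
| On input C | $1$ | $2$ | $i+1\bmod N$ | $1$ | $1$ |
| On input D | $1$ | $g$ | $i$ | $g'$ | $g'$ |

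Any other input is treated as C. The machine starts in state $0$ playing C. It always outputs C, except that in state $g'$ it answers D with D.

Three words are silent on $\mathbb Z_N$:

- C induces the rotation $i\mapsto i+1 \bmod N$.
- DC exchanges $0$ and $1$, and then rotates.
- DDC sends $1$ to $0$, fixing the other states, and then rotates.

A rotation, an adjacent transposition and such a merging map generate all maps of $\mathbb Z_N$, so $\mathbb Z_N$ is free. The input DDD produces CCC from state $0$ and CCD from state $1$. Theorem 10 now gives a perfect $(j-4)$-forgery.

If $G_2\ge4$, take the states $\mathbb Z_j$ and let three inputs induce the three generators with output C. Let a fourth input fix every state and produce D in state $1$ only. Theorem 10 then applies with $N=j$. ■

For probabilistic players the probe number can be infinite, and a count of mixed histories decides when.

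*Theorem 12:* Let $P$ be a PFT with $j$ states. Then $\kappa(P)<\infty$ if and only if the number of its mixed histories of length $n$ is bounded by a polynomial in $n$. In that case $\kappa(P)\le G_22^{jG_1}+1$. Otherwise, for every $k$, some PFT is a perfect $k$-forgery of $P$.

*Proof:* ($\Leftarrow$) Put $S(h)=\{(q,a)\mid\pi(h;q,a)>0\}$. The set $S(h(a,b))$ is determined by $S(h)$ and $(a,b)$. So these sets are the vertices of a deterministic automaton over $\Sigma$, with at most $2^{jG_1}$ vertices. The vertex $S(h)$ determines whether $h$ is mixed and whether $\rho_P(h;a)=0$.

We claim that distinct mixed histories use distinct multisets of edges. Suppose $h\ne h'$ are mixed and use the same multiset. Let $u$ be their longest common prefix and write $h=uu'$. The two paths leave $S(u)$ by different edges $e$ and $e'$. The path of $h$ must use $e'$ later, and that of $h'$ must use $e$ later. So there are closed walks at $S(u)$ whose labels $y,y'$ begin with different letters. Then $u\{yy',y'y\}^ru'$ consists of $2^r$ mixed histories of length linear in $r$, contradicting the hypothesis.

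Choose a set of accepting vertices and a weight $x_e\in(0,1]$ for each edge. Consider the test that stores the current vertex and its own latest move. On reading the player's move it follows the corresponding edge $e$, and rejects with probability $1-x_e$. If it survives, and also at the start, it halts with probability $1/2$, accepting exactly when its vertex is accepting. Otherwise it plays a uniformly random move. This test has at most $G_22^{jG_1}$ states. For histories ending at an accepting vertex,

$$\theta(h)=\tfrac12(2G_2)^{-|h|}\prod_{e\text{ along }h}x_e,$$

and $\theta(h)=0$ for all others.

Let $P'$ have the same $(G_22^{jG_1}+1)$-state fingerprint as $P$. For each $a$, accept the histories with $\rho_P(h;a)=0$. Lemma 2 shows that $P'$ commits no violation.

Next accept the mixed histories. Both sides of (1) are then absolutely convergent power series in the $x_e$, and they agree on an open set, so their coefficients agree. By the claim, each mixed history has its own monomial. Hence $\rho_{P'}(h;a)=\rho_P(h;a)$ for all mixed $h$, and $P'=P$ by Lemma 1.

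($\Rightarrow$) Suppose there is no polynomial bound, and fix $k$. For $|h|=n$, the entries of (2) are polynomials of degree $n+1$ in the $d=kG_2(kG_1+1)$ parameters of the probe. So the tuples $(\omega(h;b))_b$, as functions of the probe, lie in a real vector space of dimension at most $kG_2(n+2)^d$.

For each mixed $h$ choose $(q,a),(q',a')\in S(h)$ with $a\ne a'$. There are at most $(jG_1)^2$ possible choices. For some $n\ge1$, therefore, more than $kG_2(n+2)^d$ mixed histories of length $n$ share one choice, and their tuples satisfy a nonzero linear relation $c$. A small multiple of $c$ satisfies the bounds of Lemma 3. The resulting player has $\rho_{P'}(h;a)\ne\rho_P(h;a)$ wherever $c(h)\ne0$, so it is a perfect $k$-forgery. ■

## V. Examples and Comparison

The examples are set in Prisoner's Dilemma, with strategy names as in [2].

### A. Lookup Tables and Majority

Let $P$ be deterministic, and suppose that after round $m\ge1$ its move is a function of the last $m$ move pairs. Then $\kappa(P)\le m+2$.

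To see this, take a violation $(h,a)$ with $|h|\ge m$. Use a test with one waiting state that plays randomly, followed by a chain of $m$ states entered at a random time, possibly at the start. The chain makes the opponent's moves from the last $m$ pairs of $h$. It accepts if the player's moves match those pairs, and rejects otherwise. The player $P$ never follows an accepted history with $a$, so Lemma 2 excludes the violation. For $|h|<m$ a shorter chain with no waiting state does the same, and Lemma 1 finishes the argument.

Thus three probe states identify Tit-for-tat, Pavlov and Vengeful among all players, and four identify Tit-for-two-tats. A table of depth $m$ can need $2^{m-1}$ states as a transducer, as when it echoes the opponent with delay $m$. Its probe number is then at most logarithmic in its size, in contrast with Theorem 11.

Majority has $\kappa\le2$. Take the one-state test that plays C with probability $x$, plays D with probability $y$, and otherwise accepts. Divide (1) by $1-x-y$ and compare coefficients. This determines the sum of $\rho_{P'}(h;a)$ over histories with given numbers of opponent cooperations and defections. The sum is zero when $a$ is not Majority's reply, so Lemma 1 applies.

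### B. Noise and Populations

The strategy Random has exponentially many mixed histories. So does any DFT whose moves are flipped independently with a fixed probability strictly between $0$ and $1$. By Theorem 12, these players can be forged for every $k$.

Fingerprints are linear in the specification. The average fingerprint of a population is therefore that of the player who draws one member at random and follows it.

For an equal mixture of Always cooperate and Tit-for-tat, a history is mixed only when the opponent has just defected for the first time. There is one such history of each positive length, so the probe number is finite.

Now replace Tit-for-tat by Tit-for-two-tats. The mixed histories are those where the player has always cooperated and the opponent has just completed its first DD, and their number grows like the Fibonacci numbers. Four states identify each member of this population, yet no number of states identifies the mixture.

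### C. Comparison

The distinguishing power studied in [2] is that of one-state probes, and no result of that paper is used here. Classical conformance testing [10] typically bounds the size of the machine under test and leaves the tester's memory free. Our setting reverses these restrictions.

The upper bounds are close in spirit to the use of automata to isolate monomials by Arvind, Mukhopadhyay and Srinivasan [11]. The two-loop argument in Theorem 12 is the standard one for regular languages of polynomial growth [12].

Rank and sign-rank arguments give lower bounds for a single probabilistic automaton with a cutpoint; see [13] for a recent treatment. A sum of many small automata need not have small rank. Theorem 9 covers all such sums. At a suitable word length, no linear combination of weighted automata with at most $N-2$ states each is positive on the even words and negative on the odd ones, even if it is chosen for that length alone.

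Lemma 6 has a linear precursor in the local-global principle of Brešar and Klep [14], which does not control signs. Here the positivity comes from [5], which builds on work of Handelman. The Gaussian formula in Lemma 5 is a form of MacMahon's master theorem. The idea of recovering symmetrized products from the distribution of $v^*Xv$ comes from Nelson's formula for the Weyl calculus; see [15], [16]. To our knowledge, Lemmas 6 and 7 and the identities of Theorem 9 are new.

## VI. Conclusions and Future Directions

In simultaneous games with an everywhere positive length distribution, a fingerprint can identify any deterministic finite state player among all players. In the worst case the probe needs as many states as the player, up to an additive constant. A probabilistic finite state player can be identified exactly when its mixed histories grow polynomially.

The exact constant in Theorem 11 is not determined. The forgeries of Theorem 10 come from an existence argument, and we have no useful bound on their size or on the first round in which they deviate. Such a bound would show how far an assumption on the impostor's size can replace probe states. It is also open whether $\kappa(P)$ can be computed from a transition table, for instance under the geometric length distribution with a rational parameter.

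## References

[1] D. Ashlock and E.-Y. Kim, "Fingerprinting: Visualization and automatic analysis of prisoner's dilemma strategies," *IEEE Trans. Evol. Comput.*, vol. 12, no. 5, pp. 647–659, 2008.

[2] J. Tsang, "The parametrized probabilistic finite-state transducer probe game player fingerprint model," *IEEE Trans. Comput. Intell. AI Games*, vol. 2, no. 3, pp. 208–224, 2010. arXiv:1401.7406.

[3] V. Knight, M. Harper, N. E. Glynatsi, and O. Campbell, "Evolution reinforces cooperation with the emergence of self-recognition mechanisms," arXiv:1707.06920.

[4] S. A. Amitsur and J. Levitzki, "Minimal identities for algebras," *Proc. Amer. Math. Soc.*, vol. 1, pp. 449–463, 1950.

[5] M. Einsiedler and S. Tuncel, "When does a polynomial ideal contain a positive polynomial?" *J. Pure Appl. Algebra*, vol. 164, pp. 149–152, 2001.

[6] B. Sturmfels, *Gröbner Bases and Convex Polytopes*. American Mathematical Society, 1996.

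[7] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[8] H. Grauert and R. Remmert, *Coherent Analytic Sheaves*. Springer, 1984.

[9] D. Speyer and L. Williams, "The tropical totally positive Grassmannian," *J. Algebraic Combin.*, vol. 22, pp. 189–210, 2005. arXiv:math/0312297.

[10] D. Lee and M. Yannakakis, "Principles and methods of testing finite state machines—a survey," *Proc. IEEE*, vol. 84, no. 8, pp. 1090–1123, 1996.

[11] V. Arvind, P. Mukhopadhyay, and S. Srinivasan, "New results on noncommutative and commutative polynomial identity testing," arXiv:0801.0514.

[12] A. Szilard, S. Yu, K. Zhang, and J. Shallit, "Characterizing regular languages with polynomial densities," in *Proc. MFCS*, 1992, pp. 494–503.

[13] Z. Chen and J. Wu, "On the simulation cost of quantum finite automata," arXiv:2605.10682.

[14] M. Brešar and I. Klep, "A local-global principle for linear dependence of noncommutative polynomials," arXiv:1103.1884.

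[15] B. Jefferies, "Kippenhahn varieties and the Weyl calculus for several matrices I," arXiv:2108.09863.

[16] T. Gallay and D. Serre, "The numerical measure of a complex matrix," arXiv:1009.1522.
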